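\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\MS}{\mathrm{MS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On Elicitable Comonotonic Risk Measures\\ without Law Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kou and Peng showed that, up to scale, the mean and Value-at-Risk (VaR) are the only elicitable risk measures that satisfy comonotonic independence, monotonicity, standardization, law invariance, and continuity. We solve the same problem without monotonicity and continuity, and with law invariance weakened to the requirement that null events be ignored. Suppose that the state space is uncountable, or finite with at least four states, and that every finitely supported probability measure is an admissible model. On bounded losses, a risk measure that satisfies the remaining axioms is then elicitable if and only if it is a ratio $E[wX]/E[v]$ or a constant multiple of a VaR with state-dependent weight and confidence level. The weights are positive and depend on neither the loss nor the model. The result fails for three states. We also show that a standardized, comonotonically independent function of several bounded scenario distributions is elicited by a sum of scenario scores exactly when it is a linear combination of their means or a multiple of the VaR of a fixed mixture.
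\end{abstract}

\section{Introduction}

This paper asks which risk measures of Choquet type are elicitable when the risk of a loss need not be determined by its distribution. Such risk measures are common in insurance and in banking regulation. A premium may weight each state of the economy by a pricing kernel. A systemic risk measure evaluates a loss in the states where the market is in distress. The Basel capital rules combine measurements made under several scenarios; see \citet{WZ21}.

Two requirements are involved. The economic one is the comonotonic independence axiom of \citet{S86,S89}, which was designed for non-additive beliefs and makes no reference to distributions. The statistical one is elicitability: the risk measurement should minimize the expectation of a forecasting objective function, so that competing forecasts can be ranked by their realized scores \citep{O85,G11}. \citet[Theorem 2.1]{KP16} proved that the two requirements leave only the mean and VaR, provided that the risk measure is also standardized, monotone, continuous under truncation, and law invariant. These assumptions reduce the unknown to a single increasing distortion function on $[0,1]$.

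Our main result, Theorem \ref{thm:main}, keeps only comonotonic independence, standardization, and indifference to null events. The unknown is then an arbitrary family of real set functions, one for each probability model, with no regularity in the model. The objective function may be chosen separately for each loss and may use the whole realized state. We assume that all finitely supported models are admissible and that the state space is uncountable, or finite with at least four states. On bounded losses, the elicitable risk measures turn out to be
\[
\frac{E_P[wX]}{E_P[v]}
\qquad\text{and}\qquad
s\cdot\inf\{x\mid E_P[w1_{\{X\le x\}}]\ge E_P[v]\},
\]
where $v$ and $w$ are fixed positive functions of the state, and, in the second formula, $v\le w$ and $s>0$ is constant. Thus monotonicity is a consequence of elicitability, and so is law invariance after a change of measure. The theorem of Kou and Peng is the case of constant weights.

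The closest earlier work assumes law invariance. \citet{WZ15} give a short proof of the theorem of Kou and Peng. \citet{WW20} remove monotonicity: they classify the law-invariant signed Choquet integrals that have convex level sets, a necessary condition for elicitability, and they also treat pairs with a quantile component. Other law-invariant classes are studied by \citet{W06}, \citet{BB15}, \citet{Z16}, \citet{DBBZ16}, and \citet{LW21}.

Outside the law-invariant setting, \citet{FLW24} develop risk measures whose arguments are both a loss and a model, and we adopt this point of view. \citet{FH24} show that several particular systemic risk measures are not elicitable. \citet{WZ21} represent the comonotonic additive risk measures that depend on several scenario distributions, and Theorem \ref{thm:multi} below identifies the elicitable ones. That weighted functionals and ratios of expectations can be elicited is well known \citep{G11}; our contribution is the converse. In decision theory, \citet{BGSS05} derive weighted averages from an axiom on the merging of databases. Their result resembles the first case of ours, but their beliefs are additive by assumption.

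Section \ref{sec:main} states the main result. Section \ref{sec:multi} treats several scenarios, and Section \ref{sec:app} applies the results to capital rules. Section \ref{sec:comm} discusses the hypotheses. The longer proofs are in the appendices.

\section{Main Results}\label{sec:main}

\subsection{Axioms and Representation}

Let $(\Omega,\mathcal F)$ be a measurable space of states in which singletons are measurable. Let $\M$ be a set of probability measures on it, called models, that contains every finitely supported probability measure. For each $P\in\M$, let $\X_P$ be a set of random losses that contains all $P$-essentially bounded random variables and is closed under modification on $P$-null events. A \emph{risk measure} assigns a real number $\rho(X,P)$ to each $P\in\M$ and $X\in\X_P$.

Recall that $X$ and $Y$ are comonotonic if there are no states $\omega,\omega'$ with $X(\omega)<X(\omega')$ and $Y(\omega)>Y(\omega')$. We impose the following axioms for every $P\in\M$. The labels A1 and A3 are those of \citet{KP16}.

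\medskip
\noindent\textbf{Axiom A0.} Null events: $\rho(X,P)=\rho(Y,P)$ whenever $P(X=Y)=1$.

\noindent\textbf{Axiom A1.} Comonotonic independence: if $X,Y,Z$ are bounded and pairwise comonotonic, $\lambda\in(0,1)$, and $\rho(X,P)<\rho(Y,P)$, then
\[
\rho(\lambda X+(1-\lambda)Z,P)<\rho(\lambda Y+(1-\lambda)Z,P).
\]

\noindent\textbf{Axiom A3.} Standardization: there is $s(P)>0$ such that $\rho(x,P)=s(P)x$ for every constant $x$.
\medskip

Kou and Peng also assume monotonicity (A2), law invariance (A4), and convergence of the risk of $\min(\max(X,-M),M)$ to that of $X$ as $M\to\infty$ (A5). Their multiplier $s$ is constant. Axiom A0 is a consequence of A4.

\begin{lemma}\label{lem:rep}
Under Axioms A0, A1, and A3, each $\rho(\cdot,P)$ is positively homogeneous and comonotonic additive on bounded losses. In particular, if $P$ is carried by $\{\omega_1,\dots,\omega_n\}$ and the values $x_j=X(\omega_j)$ satisfy $x_1\le\dots\le x_n$, then
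\begin{equation}\label{eq:rep}
\rho(X,P)=s(P)x_1+\sum_{j=2}^n(x_j-x_{j-1})\,\rho(1_{\{\omega_j,\dots,\omega_n\}},P).
\end{equation}
\end{lemma}
\begin{proof} See Appendix \ref{app:rep}. \end{proof}

\begin{example}
Choquet integrals. For each $P$, let $\nu_P$ be a capacity whose value does not change when an event is altered by a $P$-null event. Then $s(P)\int X\,d\nu_P$ satisfies the axioms for any positive function $s(\cdot)$. The choice $\nu_P=h\circ P$ gives the distortion risk measures, including expected shortfall and $\VaR_\alpha(F)=\inf\{x\mid F(x)\ge\alpha\}$, $\alpha\in(0,1]$. Other choices give the mean, VaR, or expected shortfall of $X$ conditional on a fixed market factor being at least its own VaR.
\end{example}

\begin{example}
Weighted mean. For positive integrable functions $v,w$ on $\Omega$, the ratio $E_P[wX]/E_P[v]$ satisfies the axioms, with $s(P)=E_P[w]/E_P[v]$.
\end{example}

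\begin{example}\label{ex:var}
Weighted VaR. For integrable functions $0<v\le w$, put
\begin{equation}\label{eq:wvar}
G_P(x):=E_P[w1_{\{X\le x\}}-v],\qquad \VaR_{v,w}(X,P):=\inf\{x\mid G_P(x)\ge0\}.
\end{equation}
Here state $\omega$ has weight $w(\omega)$ and confidence level $v(\omega)/w(\omega)$. Equivalently, \eqref{eq:wvar} is the VaR of $X$ at level $E_P[v]/E_P[w]$ under the probability measure $dP^w:=w\,dP/E_P[w]$. It therefore satisfies the axioms. It is finite unless $v=w$ almost surely and $X$ is essentially unbounded above.
\end{example}

\subsection{Elicitability}

A forecaster reports a number $x$ for the risk of a given position $X$. The state $\omega$ is then observed and the report is scored. As in \citet{KP16}, ties are resolved in favor of the smallest report.

\begin{definition}\label{def:el}
A risk measure $\rho$ is \emph{elicitable} if for every random variable $X$ there is an objective function $S_X:\R\times\Omega\to\R$, measurable in the state, such that
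\[
\rho(X,P)=\min\Big(\argmin_{x\in\R}E_P[S_X(x,\cdot)]\Big)
\]
for all $P\in\M$ with $X\in\X_P$, all these expectations being finite.
\end{definition}

Kou and Peng require $S_X(x,\omega)=S(x,X(\omega))$ with a single function $S$. Definition \ref{def:el} is therefore less demanding than theirs.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\Omega$ be uncountable, or finite with at least four states. Let $\rho$ satisfy Axioms A0, A1, and A3. If $\rho$ is elicitable, then there are measurable functions $v,w:\Omega\to(0,\infty)$, integrable under every $P\in\M$, for which one of the following holds.
\begin{itemize}
\item[(i)] For all $P\in\M$ and $X\in\X_P$, $E_P[w|X|]<\infty$ and
\[
\rho(X,P)=\frac{E_P[wX]}{E_P[v]}.
\]
\item[(ii)] We have $v\le w$, the multiplier $s(P)=s$ is constant, and
\[
\rho(X,P)=s\,\VaR_{v,w}(X,P)
\]
for all $P\in\M$ and $X\in\X_P$ for which the right side is finite.
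\end{itemize}
Conversely, a risk measure given on its whole domain by one of these formulas satisfies the three axioms and is elicitable. In particular, on essentially bounded losses, $\rho$ is elicitable if and only if (i) or (ii) holds.
\end{theorem}
\begin{proof} See Appendix \ref{app:main}. \end{proof}

The difficulty is that $P\mapsto\rho(1_A,P)$ is not known to be monotone, bounded, or measurable, even on two states. The law-invariant proofs of \citet{Z16}, \citet{KP16}, and \citet{WZ15} mix a distribution with a point mass located at its own risk measurement. We use two such point masses, placed on unused states, and move their locations slightly in both directions. This produces a planar map that sends lines of negative slope into lines, and such a map must be affine. It follows that either every pair of states carries a weighted mean or every pair carries a quantile. Comparing four states at a time then shows that the pairwise weights come from global ones. Finally, moment matching extends the formulas from finitely supported models to all of $\M$.

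\begin{corollary}\label{cor:li}
Let $\rho$ be a real-valued law-invariant risk measure on an atomless probability space, with a domain containing all bounded random variables. Suppose that it satisfies A1 and A3 and is elicitable in the sense of \citet{KP16}. Then either $\rho/s$ is the mean, or there is $\alpha\in(0,1]$ such that $\rho/s=\VaR_\alpha$ wherever $\VaR_\alpha$ is finite.
\end{corollary}
\begin{proof}
View $\rho$ as a function of distributions. Take $\Omega=\R$, let $\M$ consist of all Borel probability measures, and put $\rho(X,P):=\rho(P\circ X^{-1})$. Axiom A1 carries over because a comonotonic vector has the same law as its quantile functions evaluated at one uniform variable. So Theorem \ref{thm:main} applies.

In case (i), point masses give $w=sv$. Comparing $1_{\{i\}}$ and $1_{\{j\}}$ under $(\delta_i+\delta_j)/2$ shows that $v$ is constant. In case (ii), the risk of $1_{\{i\}}$ under $p\delta_i+(1-p)\delta_j$ is positive exactly when $p/(1-p)>(w(j)-v(j))/v(i)$. This threshold must be the same for all $i\ne j$. If it is zero, then $v=w$ and we obtain $\VaR_1$. Otherwise $v$ and $w$ are constant and $\alpha=v/w$.
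\end{proof}

Under A5, a loss with infinite $\VaR_1$ cannot lie in the domain when $\alpha=1$, because the risks of its truncations diverge. Corollary \ref{cor:li} thus contains the classification of Kou and Peng. For signed Choquet integrals it overlaps with \citet{WW20}.

\begin{corollary}\label{cor:sub}
Under the hypotheses of Theorem \ref{thm:main}, let $\rho$ be elicitable. On bounded losses, each $\rho(\cdot,P)$ is monotone and is law invariant under $P^w$. It is subadditive there for every $P$ if and only if $\rho$ is a weighted mean or a constant multiple of the essential supremum.
\end{corollary}
\begin{proof}
Only the necessity in the last assertion needs an argument. In case (ii), suppose that $b:=w(j)-v(j)>0$ for some state $j$. Choose two other states $i,k$ and let $P$ be proportional to $\delta_j+b\delta_i/v(i)+b\delta_k/v(k)$. Then $1_{\{i\}}$ and $1_{\{k\}}$ have risk $0$, while their sum has risk $s$.
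\end{proof}

\section{Extension to Multiple Scenarios}\label{sec:multi}

Law invariance also fails when a loss is evaluated under $m$ scenarios. Let $\mathcal D$ be the set of distributions on $\R$ with bounded support, and let $\rho:\mathcal D^m\to\R$. We say that $\rho$ satisfies A1 and A3 if
\[
X\mapsto\rho(P_1\circ X^{-1},\dots,P_m\circ X^{-1})
\]
does so on bounded random variables, for all Borel probability measures $P_1,\dots,P_m$ on $\Omega=\R$. The multiplier $s$ is then necessarily constant.

Suppose that data are available from each scenario and that the scenario scores are added. We call $\rho$ \emph{elicitable} if there are functions $S_i:\R^2\to\R$, with all the integrals below finite, such that
\begin{equation}\label{eq:multi}
\rho(F_1,\dots,F_m)=\min\Big(\argmin_x\sum_{i=1}^m\int S_i(x,y)\,dF_i(y)\Big)\quad\text{on }\mathcal D^m.
\end{equation}

\begin{theorem}\label{thm:multi}
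Let $\rho:\mathcal D^m\to\R$ satisfy A1 and A3. Then $\rho$ is elicitable in the sense of \eqref{eq:multi} if and only if there are real numbers $c_1,\dots,c_m$ with sum $1$ for which one of the following holds on $\mathcal D^m$.
\begin{itemize}
\item[(i)] $\rho(F_1,\dots,F_m)=s\sum_ic_i\int y\,dF_i(y)$.
\item[(ii)] All $c_i\ge0$, and $\rho(F_1,\dots,F_m)=s\,\VaR_\alpha\big(\sum_ic_iF_i\big)$ for some fixed $\alpha\in(0,1]$.
\end{itemize}
\end{theorem}
\begin{proof} See Appendix \ref{app:multi}. \end{proof}

\section{Application to Capital Rules}\label{sec:app}

A capital charge is often a VaR times a multiplier. In the setting of Theorem \ref{thm:main}, the charge is elicitable only if the multiplier does not vary with the model. A multiplier fixed in advance by the regulator is allowed.

Capital rules also aggregate scenarios. For $m\ge2$ and $\alpha\in(0,1)$, both the average and the maximum of $\VaR_\alpha(F_1),\dots,\VaR_\alpha(F_m)$ satisfy A1 and A3. By Theorem \ref{thm:multi}, neither is elicitable: the scenarios have to be mixed before the quantile is taken.

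\citet[Section 3]{KP16} propose the rule
\begin{equation}\label{eq:kp}
s\sup_{\pi\in\mathcal W}\sum_{i=1}^m\pi_i\,\MS_{\alpha_i}(F_i),
\end{equation}
where $\mathcal W$ is a nonempty set of probability vectors and $\MS_\alpha=\VaR_{(1+\alpha)/2}$ is the median shortfall. They choose it so that the measurement in each scenario is elicitable. The aggregate need not satisfy A1, but it can be examined directly.

\begin{proposition}
If all $\alpha_i\in[0,1)$, then \eqref{eq:kp} is elicitable in the sense of \eqref{eq:multi} if and only if $\mathcal W$ consists of a single coordinate vector $e_i$.
\end{proposition}
\begin{proof}
Sufficiency follows from Theorem \ref{thm:multi}. For necessity, let $f(x):=\sup_{\pi\in\mathcal W}\pi\cdot x$. We claim that $f(x)=f(y)$ implies $f(x\vee y)=f(x\wedge y)=f(x)$.

Realize $x$ and $y$ as the vectors of median shortfalls of two tuples whose $i$th components are carried by $\{x_i,y_i\}$. When $x_i\ne y_i$, the two masses at the lower point can be taken to be $(1+\alpha_i)/2$ and $0$, or else $1$ and $\alpha_i$. The equal mixture of the tuples has median shortfalls $x\vee y$ for the first choice and $x\wedge y$ for the second. Elicitable functionals have convex level sets (Lemma \ref{lem:LC}), so the claim follows.

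Let $d_i:=\inf_{\pi\in\mathcal W}\pi_i$ and $\one:=(1,\dots,1)$. Since $f(-e_i)=-d_i=f(-d_i\one)$, the claim gives $-d_i=f(-d_ie_i)=-d_i^2$. Hence $d_i\in\{0,1\}$. If every $d_i$ were $0$, taking minima would give $f(-\one)=0$, which is false. So some $d_i=1$, and $\mathcal W=\{e_i\}$.
\end{proof}

\section{Comments}\label{sec:comm}

\subsection{Sharpness of the Hypotheses}

None of the three axioms can be deleted from Theorem \ref{thm:main}. Without A0, the functional $\max(X(\omega_1),X(\omega_2))$ for two fixed states is elicitable, since it does not depend on $P$. Without A1 there are the expectiles, and without A3 there is $(E_P[X])^3$. Four states are also needed.

\begin{example}
Let $\Omega=\{1,2,3\}$, write $p_i=P(\{i\})$, and choose any numbers $c_{ij}>0$, $i\ne j$. Put $\Phi_\emptyset=-1$, $\Phi_\Omega=1$, and
\[
\Phi_{\{i\}}(P)=p_i-\sum_{j\ne i}c_{ij}p_j,\qquad
\Phi_{\Omega\setminus\{j\}}(P)=\sum_{i\ne j}\frac{p_i}{c_{ij}}-p_j.
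\]
The set function $\nu_P(A):=1_{\{\Phi_A(P)>0\}}$ is increasing and ignores null states, so its Choquet integral satisfies the axioms. The integral equals $\inf\{x\mid\Phi_{\{X>x\}}(P)\le0\}$ and is elicited by
\[
S_X(x,\omega)=-\int_0^x\Phi_{\{X>y\}}(\delta_\omega)\,dy.
\]
It is not a weighted mean. If it were a weighted VaR, then $c_{ij}=(w(j)-v(j))/v(i)$, and hence $c_{12}c_{23}c_{31}=c_{21}c_{32}c_{13}$. This identity need not hold.
\end{example}

\subsection{Other Comments}

For a countably infinite state space we obtain the two formulas only on finitely supported models (Theorem \ref{thm:fin}). Classes $\M$ that exclude finitely supported models are not covered. We classify elicitable risk measures, not the larger family with convex level sets, and we do not address the co-elicitability of several risk measures.

\appendix

\section{Proof of Lemma \ref{lem:rep}}\label{app:rep}

The argument is standard; compare Proposition 2.3 in the arXiv version of \citet{WZ15}. Fix $P$, suppress it, and divide $\rho$ by $s(P)$. Let $X,Z$ be bounded and comonotonic, and let $c=\rho(X)$. Constants are comonotonic with every random variable, so for $\epsilon>0$ and $\lambda\in(0,1)$, A1 and A3 give
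\[
\rho(\lambda(c-\epsilon)+(1-\lambda)Z)<\rho(\lambda X+(1-\lambda)Z)<\rho(\lambda(c+\epsilon)+(1-\lambda)Z).
\]
For constant $Z$, letting $\epsilon\downarrow0$ yields $\rho(\lambda X+(1-\lambda)Z)=\lambda\rho(X)+(1-\lambda)\rho(Z)$. Applying this special case to the two outer terms gives the same identity for general $Z$. Taking $Z=0$ proves positive homogeneity, and then $\lambda=1/2$ proves comonotonic additivity. Formula \eqref{eq:rep} follows from A0, since $X$ is almost surely equal to the comonotonic sum $x_1+\sum_{j\ge2}(x_j-x_{j-1})1_{\{\omega_j,\dots,\omega_n\}}$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Except in the proof of the converse, $\rho$ is elicitable and satisfies A0, A1, and A3, and $\Omega$ has at least four states. A \emph{finite model} is a nonzero nonnegative measure with finite support. We extend $\rho$ to finite models by $\rho(X,P):=\rho(X,P/P(\Omega))$. For a state $i$, write $s_i:=s(\delta_i)$, so that $\rho(X,\delta_i)=s_iX(i)$.

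Part (L) of the first lemma is the convex level set property of \citet{O85}, in the form used by \citet{KP16}.

\begin{lemma}\label{lem:LC}
Finite models have the following properties.
\begin{itemize}
\item[(L)] If $\rho(X,P)=\rho(X,Q)=t$, then $\rho(X,P+Q)=t$.
\item[(C)] Suppose that $P_n\to P$, that these models are carried by one finite set, and that $\rho(X,P_n)=t$ for all $n$. Then $t$ minimizes $x\mapsto\int S_X(x,\cdot)\,dP$. In particular, $\rho(X,P)\le t$.
\end{itemize}
\end{lemma}
\begin{proof}
In (L), the report $t$ is optimal under both models and every smaller report is strictly worse under both. In (C), pass to the limit in $\int S_X(t,\cdot)\,dP_n\le\int S_X(x,\cdot)\,dP_n$.
\end{proof}

For a model $Q$ carried by two states $i,j$, write $R(z,Q):=\rho(X,Q)$, where $z=(z_i,z_j)=(s_iX(i),s_jX(j))$. By \eqref{eq:rep},
\[
R(z,Q)=\ell(z)+\beta\,|z_i/s_i-z_j/s_j|
\]
for a linear form $\ell$ and a number $\beta$ that depend on $Q$. By (L), $R(t\one,Q)=t$ for all real $t$. Hence $R(\cdot,Q)$ is linear if $s_i\ne s_j$, and in every case
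\begin{equation}\label{eq:trans}
R(z+t\one,Q)=R(z,Q)+t.
\end{equation}

\begin{definition}
A pair of states $\{i,j\}$ is of \emph{mean type} if there is $c_{ij}>0$ such that
\[
R(z,p\delta_i+p'\delta_j)=\frac{pz_i+c_{ij}p'z_j}{p+c_{ij}p'}\qquad\text{for all }z\in\R^2\text{ and }p,p'>0.
\]
In that case $c_{ij}c_{ji}=1$.
\end{definition}

The next lemma is an elementary relative of the fundamental theorem of affine geometry.

\begin{lemma}\label{lem:aff}
For $i=1,2$, let $I_i$ be an open interval and let $\phi_i:I_i\to\R$ be a nonconstant function whose level sets are relatively closed intervals. Suppose that $\phi(u):=(\phi_1(u_1),\phi_2(u_2))$ maps any three points of $I_1\times I_2$ on a line of negative slope to collinear points. Then $\phi_1$ and $\phi_2$ are affine.
\end{lemma}
\begin{proof}
We first show that both functions are injective. Suppose that a level set of $\phi_1$ is a nondegenerate interval. It has an endpoint $e\in I_1$, and after reflecting both intervals if necessary, we may assume that $e$ is its right endpoint. Choose $b>b'>b''$ in $I_2$ with $\phi_2(b)\ne\phi_2(b')$. For small $\epsilon>0$, the points
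\[
(e-\epsilon(b-b'),b),\qquad(e,b'),\qquad(e+\epsilon(b'-b''),b'')
\]
lie in $I_1\times I_2$ on a line of negative slope. The first two images span a vertical line that does not contain the third, a contradiction. The same argument applies to $\phi_2$.

Let $a<a'$ in $I_1$, $b>b'$ in $I_2$, and $t\in[0,1]$. Collinearity gives
\[
\frac{\phi_1(a+t(a'-a))-\phi_1(a)}{\phi_1(a')-\phi_1(a)}
=\frac{\phi_2(b+t(b'-b))-\phi_2(b)}{\phi_2(b')-\phi_2(b)}.
\]
The common value is therefore a function $\gamma(t)$ of $t$ alone. It is injective, with $\gamma(0)=0$ and $\gamma(1)=1$. Applying its definition to subintervals of $[a,a']$ gives
\begin{equation}\label{eq:gamma}
\gamma(p+t(p'-p))=\gamma(p)+\gamma(t)(\gamma(p')-\gamma(p)),\qquad0\le p<p'\le1.
\end{equation}
The cases $p=0$ and $p'=1$ show that $\gamma(t)$ and $1-\gamma(1-t)$ are multiplicative on $[0,1]$. Every $t\in[0,1]$ is a square, so both functions are nonnegative. Thus $0\le\gamma\le1$, and $\gamma$ is increasing by multiplicativity.

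Let $c=\gamma(1/2)\in(0,1)$. Then $\gamma(1/4)=c^2$ and $\gamma(3/4)=2c-c^2$. Taking $(p,p',t)=(1/4,3/4,1/2)$ in \eqref{eq:gamma} gives $c(1-c)=2c^2(1-c)$, so $c=1/2$. By \eqref{eq:gamma}, $\gamma$ fixes all dyadic rationals in $[0,1]$. Being increasing, it is the identity, and so both $\phi_i$ are affine.
\end{proof}

The following lemma is the key step.

\begin{lemma}\label{lem:key}
Let $P$ be a finite model, let $A$ be an event, and let $k\ne l$ be states outside the support of $P$. Suppose that $\theta:=\rho(1_A,P)\notin\{0,s_k,s_l\}$. Then $\{k,l\}$ is of mean type.

Moreover, suppose that $X=1_A$ on the support of $P$ and that $X(k)$ is sufficiently close to, but different from, $\theta/s_k$. Then $r\mapsto\rho(X,P+r\delta_k)$ is injective for large $r$.
\end{lemma}
\begin{proof}
Call the two states $1$ and $2$. For $y\in\R^2$, let $X^y$ equal $(\theta+y_i)/s_i$ at $i=1,2$ and equal $1_A$ elsewhere. For $r\in[0,\infty)^2$, put
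\[
T(y,r):=\rho(X^y,P+r_1\delta_1+r_2\delta_2)-\theta.
\]
By (L), $T(0,r)=0$, and each $T(y,\cdot)$ has convex level sets.

\emph{Step 1: the local form of $T$.} Choose an open square $N$ centered at $0$ on which $X^y(1)$ and $X^y(2)$ avoid the values $0$ and $1$. If $s_1\ne s_2$, we also require that they never coincide on $N$, which is possible because $\theta\ne0$. As $y$ ranges over $N$, the ordering of the values of $X^y$ can change only across the diagonal $y_1=y_2$. By \eqref{eq:rep}, there are linear forms $\ell_r$ and numbers $\beta_r$ such that
\begin{equation}\label{eq:T}
T(y,r)=\ell_r(y)+\beta_r|y_1-y_2|,\qquad y\in N.
\end{equation}
On each coordinate axis of $r$, one of the two states is null. Hence $T(y,\tau e_i)=\Lambda_i(\tau)y_i$ for some function $\Lambda_i$ on $[0,\infty)$, with $\Lambda_i(0)=0$.

The level sets of $\Lambda_i$ are intervals by (L). They are closed by (C), applied once with $y_i>0$ and once with $y_i<0$. If $\Lambda_i$ vanished identically, then $\rho(X^y,\tau^{-1}P+\delta_i)=\theta$ for all $\tau>0$. Then (C) would give $\theta+y_i\le\theta$, which is false for $y_i>0$. So the zero set of $\Lambda_i$ is $[0,\bar r_i]$ with $0\le\bar r_i<\infty$. Define
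\[
\phi_i(u):=\frac1{\Lambda_i(1/u)},\qquad u\in I_i:=(0,1/\bar r_i),
\]
where $1/0=\infty$. The level sets of $\phi_i$ are relatively closed intervals. Also $\phi_i$ is not constant, since otherwise the non-closed set $(\bar r_i,\infty)$ would be a level set of $\Lambda_i$.

\emph{Step 2: collinearity.} Let $r\in(0,\infty)^2$ and $u\in I_1\times I_2$ satisfy $r\cdot u=1$. Then $r$ is a convex combination of $e_1/u_1$ and $e_2/u_2$. For $y=\eta\phi(u)$ with $|\eta|$ small, $T(y,\cdot)$ equals $\eta$ at both of these points. Hence $T(y,r)=\eta$. Using both signs of $\eta$ in \eqref{eq:T}, we obtain
\begin{equation}\label{eq:col}
\ell_r(\phi(u))=1,\qquad\beta_r|\phi_1(u_1)-\phi_2(u_2)|=0.
\end{equation}
Every line of negative slope that meets $I_1\times I_2$ has the form $r\cdot u=1$ with $r\in(0,\infty)^2$. By Lemma \ref{lem:aff}, each $\phi_i$ is affine, with a nonzero slope that we denote by $1/\kappa_i$. In particular, $\Lambda_i$ is injective on $(\bar r_i,\infty)$, which proves the last assertion of the lemma.

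\emph{Step 3: removing $P$.} Let $r_i>\bar r_i$ for $i=1,2$. The segment $\{u\in(0,\infty)^2\mid r\cdot u=1\}$ lies in $I_1\times I_2$. Its image under $\phi$ is a nondegenerate segment with direction $(r_2/\kappa_1,-r_1/\kappa_2)$, on which $\ell_r=1$. This image cannot lie in a line through the origin, so \eqref{eq:col} gives $\beta_r=0$. Hence $T(y,r)$ is a nonzero multiple of $\kappa_1r_1y_1+\kappa_2r_2y_2$ on $N$.

Let $Q=r_1\delta_1+r_2\delta_2$, $z\in\R^2$, and $t=R(z,Q)$. Put $y=\eta(z-t\one)$ with $\eta>0$ small. By \eqref{eq:trans} and positive homogeneity, $\rho(X^y,Q)=\theta=\rho(X^y,P)$. So (L) gives $T(y,r)=0$, that is,
\[
(\kappa_1r_1+\kappa_2r_2)\,R(z,Q)=\kappa_1r_1z_1+\kappa_2r_2z_2.
\]
Rescaling $Q$ extends this identity to all $r\in(0,\infty)^2$. Taking $z=(1,0)$ shows that $\kappa_1r_1+\kappa_2r_2$ never vanishes, so $\kappa_1\kappa_2>0$. The pair is therefore of mean type, with $c_{12}=\kappa_2/\kappa_1$.
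\end{proof}

\begin{lemma}\label{lem:dich}
One of the following holds.
\begin{itemize}
\item[(M)] Every pair of states is of mean type.
\item[(Q)] All $s_i$ equal one number $s$, and $\rho(1_{\{i\}},Q)\in\{0,s\}$ for every state $i$ and every model $Q$ with at most two support points.
\end{itemize}
\end{lemma}
\begin{proof}
We begin with an observation.
\begin{itemize}
\item[($*$)] If $\{i,j\}$ is of mean type, or if $s_i\ne s_j$, then every pair disjoint from $\{i,j\}$ is of mean type.
\end{itemize}
By Lemma \ref{lem:key}, it suffices to show that $h(p):=\rho(1_{\{i\}},p\delta_i+(1-p)\delta_j)$ takes infinitely many values on $[0,1]$. This is clear for a pair of mean type. If $s_i\ne s_j$, then $\rho$ is linear in the loss under these models, so (C) applied to $\pm1_{\{i\}}$ shows that $h$ has closed level sets. Since $h(0)\ne h(1)$ and $[0,1]$ is connected, there are infinitely many of them.

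Suppose that (Q) fails. Then some pair is of mean type: by ($*$) if the $s_i$ are not all equal, and by Lemma \ref{lem:key} otherwise. It remains to show that if a pair $\{1,2\}$ is of mean type and $3$ is another state, then $\{1,3\}$ is of mean type. Choose a fourth state $4$. By ($*$), it is enough to show that one of $\{1,3\}$ and $\{2,4\}$ is of mean type.

If $s_1\ne s_3$ or $s_2\ne s_4$, this follows from ($*$). If $s_1=s_3\ne s_2$, apply Lemma \ref{lem:key} with $P=\delta_2$ and $A=\{2\}$. In the remaining case, we rescale $\rho$ so that $s_1=\dots=s_4=1$.

Assume that $\{2,4\}$ is not of mean type. By Lemma \ref{lem:key}, $\rho(1_{\{3\}},\delta_3+\epsilon\delta_1)\in\{0,1\}$ for all $\epsilon>0$. By (C), it cannot always be $0$. Fix $Q=\delta_3+\epsilon\delta_1$ with $\rho(1_{\{3\}},Q)=1$.

Let $P=\delta_1+\delta_2$ and $\theta=\rho(1_{\{2\}},P)\in(0,1)$. Put $X=1_{\{2\}}+x1_{\{3\}}$, with $x\in(\theta,1)$ close to $\theta$. Since $\{1,2\}$ is of mean type, $\rho(X,P-d\delta_1)=x$ for some $d\in(0,1)$. For $r>d/\epsilon$,
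\[
P+r\delta_3=(P-d\delta_1)+\frac d\epsilon Q+\Big(r-\frac d\epsilon\Big)\delta_3,
\]
and $X$ has risk $x$ under each summand. By (L), $\rho(X,P+r\delta_3)=x$ for all large $r$. This contradicts the last assertion of Lemma \ref{lem:key}, applied to the states $3$ and $4$.
\end{proof}

Two elementary facts allow us to pass from pairs of states to all finite models.

\begin{lemma}\label{lem:elem}
\begin{itemize}
\item[(a)] Let numbers $c_{ij}\ge0$ be given for all states $i\ne j$. Suppose that for each $j$ they are either all zero or all positive, and that $c_{ij}c_{kl}=c_{il}c_{kj}$ for distinct $i,j,k,l$. Then $c_{ij}=b(j)/a(i)$ for some functions $a>0$ and $b\ge0$.
\item[(b)] Let $f:\Omega\to\R$. Every finite model $P$ is a finite sum of models $Q$, each with at most two support points, such that $\int f\,dQ$ has the same sign ($-$, $0$, or $+$) as $\int f\,dP$.
\end{itemize}
\end{lemma}
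\begin{proof}
(a) Let $J$ be the set of $j$ for which the $c_{ij}$ are positive. The case $J=\emptyset$ is trivial. Otherwise fix $o\in J$, and put $b(o)=1$ and $a(i)=1/c_{io}$ for $i\ne o$. For $j\ne o$, the four-state identity shows that $a(i)c_{ij}$ does not depend on $i\notin\{o,j\}$. Call it $b(j)$. For distinct $j,l\in J\setminus\{o\}$, choose a fourth state $k$. Then $c_{oj}c_{kl}=c_{ol}c_{kj}$ gives $b(j)/c_{oj}=b(l)/c_{ol}$. Let $a(o)$ be this common ratio, or $1$ if $J=\{o\}$.

(b) First remove the atoms at which $f=0$. If $\int f\,dP=0$, they are summands by themselves. Otherwise pair each with a small part of an atom at which $f$ has the sign of $\int f\,dP$, keeping the sign of the remaining integral unchanged. We may thus assume that $f\ne0$ on the support. If $f$ has one sign there, use point masses. If not, let $p_i=P(\{i\})$ and $m_\pm=\int f^\pm\,dP$. Then
\[
P=\sum_{f(i)>0>f(j)}p_ip_j\Big(\frac{|f(j)|}{m_-}\delta_i+\frac{f(i)}{m_+}\delta_j\Big),
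\]
where the sum runs over the support. The integral of $f$ under each summand has the sign of $m_+-m_-$.
\end{proof}

\begin{theorem}\label{thm:fin}
Let $\Omega$ have at least four states, and let $\rho$ be elicitable and satisfy A0, A1, and A3. Then there are positive functions $v,w$ such that either the formula in Theorem \ref{thm:main}(i) holds for all finite models, or $v\le w$ and the formula in Theorem \ref{thm:main}(ii) holds for all finite models with a constant $s$.
\end{theorem}
\begin{proof}
\emph{Case (M).} Let $i,j,k,l$ be distinct, and let $X=1_{\{i\}}/s_i+1_{\{k\}}/s_k$. Define $\tau,\mu>0$ by $\tau^2=c_{ij}c_{kl}/(c_{il}c_{kj})$ and $\mu=\tau c_{kj}/c_{kl}$. Then
\[
(c_{ij}\delta_i+\delta_j)+\mu(c_{kl}\delta_k+\delta_l)
=\mu(\tau c_{il}\delta_i+\delta_l)+(\tau c_{kj}\delta_k+\delta_j).
\]
The risk of $X$ is $1/2$ under both summands on the left and $\tau/(1+\tau)$ under both on the right. By (L), $\tau=1$.

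Lemma \ref{lem:elem}(a) now gives $c_{ij}=b(j)/a(i)$. Since $c_{ij}c_{ji}=1$, the values of the positive function $b/a$ at any two distinct states have product $1$. Considering three states shows that $b=a$. Put $v=a$ and $w(i)=s_iv(i)$. Formula (i) then holds for all models with at most two support points. For a general finite model $P$, let $t=\int wX\,dP/\int v\,dP$. Lemma \ref{lem:elem}(b) with $f=wX-tv$, followed by (L), gives $\rho(X,P)=t$.

\emph{Case (Q).} Rescale so that $s=1$. By (L), $s(P)=1$ for all finite models. For an event $A$, put
\[
D_A:=S_{1_A}(0,\cdot)-S_{1_A}(1,\cdot).
\]
If $Q$ has at most two support points, then $\rho(1_A,Q)\in\{0,1\}$. By Definition \ref{def:el}, it equals $1$ exactly when $\int D_A\,dQ>0$. In particular, $D_A>0$ on $A$ and $D_A\le0$ off $A$. For $i\in A$, $j\notin A$, and $p>0$, Axiom A0 gives
\begin{equation}\label{eq:thr}
\rho(1_{\{i\}},p\delta_i+\delta_j)=1_{\{p>c_{ij}\}},\qquad\text{where }c_{ij}:=-\frac{D_A(j)}{D_A(i)}.
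\end{equation}
Thus $c_{ij}$ does not depend on $A$. Taking $A=\{i,k\}$ verifies both hypotheses of Lemma \ref{lem:elem}(a), so $c_{ij}=b(j)/a(i)$. Consequently
\begin{equation}\label{eq:ind}
\rho(1_A,P)=1_{\{\int(a1_A-b1_{A^c})\,dP>0\}}
\end{equation}
for models with at most two support points. By Lemma \ref{lem:elem}(b) and (L), \eqref{eq:ind} holds for all finite models.

Put $v=a$ and $w=a+b$, and normalize $P$ to have mass $1$. For $A=\{X>x\}$, the integral in \eqref{eq:ind} is $-G_P(x)$. By \eqref{eq:rep},
\[
\rho(X,P)=x_1+\int_{x_1}^{x_n}1_{\{G_P(x)<0\}}\,dx.
\]
The function $G_P$ is increasing, negative below $x_1$, and nonnegative at $x_n$. So this expression equals $\VaR_{v,w}(X,P)$.
\end{proof}

To reach general models we use the theorem of \citet{R57}: \emph{given a probability measure $P$ and finitely many $P$-integrable real functions, there is a finitely supported probability measure under which each of them has the same integral as under $P$.}

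\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the converse. The axioms were noted in Section \ref{sec:main}. In case (i), use $S_X(x,\cdot)=vx^2-2xwX$. In case (ii), use
\[
S_X(x,\cdot)=\int_0^{x/s}(w1_{\{X\le y\}}-v)\,dy.
\]
Its expectation is $\int_0^{x/s}G_P(y)\,dy$, whose smallest minimizer is $s\,\VaR_{v,w}(X,P)$.

For the direct part, Theorem \ref{thm:fin} settles finite $\Omega$. Let $\Omega$ be uncountable. We have to prove that the weights are measurable and integrable and that the formulas extend to $\M$.

\emph{Case (M).} Fix $X$ and put $Z=wX/v$. Suppose that $Z$ is not constant, let $\inf Z<t<t'<\sup Z$, and put $D=S_X(t,\cdot)-S_X(t',\cdot)$. For every finite model $Q$, we claim that
\begin{equation}\label{eq:ord}
\int D\,dQ\ \begin{cases}<0,&\text{if }\rho(X,Q)<t,\\ \le0,&\text{if }\rho(X,Q)=t,\\ >0,&\text{if }\rho(X,Q)\ge t'.\end{cases}
\end{equation}
When the risk is $t$ or $t'$, this follows from Definition \ref{def:el}. Both values are attained by two-point models, say $Q_t$ and $Q_{t'}$. If $\rho(X,Q)<t$, adding a suitable positive multiple of $Q_{t'}$ to $Q$ gives risk $t$, and the first line follows. If $\rho(X,Q)>t'$, adding a suitable positive multiple of $Q_t$ gives risk $t'$, and the last line follows.

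By \eqref{eq:ord}, $\rho(X,Q)>t$ if and only if $\int D\,dQ>0$ for some rational $t'\in(t,\sup Z)$. Hence $\omega\mapsto\rho(X,\delta_\omega+Q)$ is measurable whenever $Q$ is a finite model or zero. This is trivially true for constant $Z$ as well. Taking $X=1$ and $Q=0$ shows that $w/v$ is measurable. Taking $X=1_{\{o\}}$ and $Q=\delta_o$ for a fixed state $o$ shows that $w(o)/(v(o)+v)$ is measurable off $o$. Thus $v$ and $w$ are measurable.

Next fix a state $j$ with $Z(j)<t$, so that $D(j)<0$. If $Z(\omega)>t'$, then $X$ has risk $t'$ under
\[
\delta_\omega+\frac{v(\omega)(Z(\omega)-t')}{v(j)(t'-Z(j))}\,\delta_j.
\]
So \eqref{eq:ord} gives $v(Z-t')^+\le C|D|$ for a constant $C$. Using instead a fixed state with $Z>t'$ and models of risk $t$ gives $v(t-Z)^+\le C'|D|$. For $X=1_{\{o\}}$ we have $Z=0$ off $o$ and $t>0$, so $v$ is integrable under every $P\in\M$. The two bounds then show that $wX=vZ$ is $P$-integrable whenever $X\in\X_P$; for constant $Z$ this is immediate. In particular, $w$ is integrable.

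Now let $X\in\X_P$, $t=\rho(X,P)$, and $q=E_P[wX]/E_P[v]$. Choose a finitely supported $P'$ that matches the $P$-integrals of $v$, $wX$, $S_X(t,\cdot)$, and $S_X(q,\cdot)$. Then $\rho(X,P')=q$. Since $t$ is optimal under $P$ and $q$ is optimal under $P'$, the two reports have equal expected scores. Both are therefore optimal under both models. The tie-breaking rule gives $t\le q$ and $q\le t$.

\emph{Case (Q).} Again take $s=1$. If $b\equiv0$, we may replace $a$ by $1$ without changing \eqref{eq:ind}. Otherwise choose $j$ with $b(j)>0$. By \eqref{eq:thr}, $a$ is a constant multiple of $D_{\Omega\setminus\{j\}}$ off $j$. Likewise, for any fixed $i$, $b$ is a constant multiple of $D_{\{i\}}$ off $i$. So $v$ and $w$ are measurable and integrable under every model.

Let $X\in\X_P$ and $t=\rho(X,P)$, and suppose that $q=\VaR_{v,w}(X,P)$ is finite. Since $\Omega$ is uncountable, some state $o$ is $P$-null. By A0, we may assume that $X(o)=q$. Choose a finitely supported $P'$ that matches the $P$-integrals of
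\[
S_X(t,\cdot),\quad S_X(q,\cdot),\quad v,\quad w1_{\{X<q\}},\quad w1_{\{X\le q\}},\quad w1_{\{X\le t\}}.
\]
Then $G_{P'}(q-)\le0\le G_{P'}(q)$. Adding positive mass at $o$ makes the first inequality strict and preserves the second. Hence $\rho(X,P'+\epsilon\delta_o)=q$ for all $\epsilon>0$, and by (C), $q$ is optimal under $P'$.

As before, $t$ and $q$ are then optimal under both models. The tie-breaking rule under $P$ gives $t\le q$. Under $P'$ it gives $\rho(X,P')\le t$, so $G_P(t)=G_{P'}(t)\ge0$ and $q\le t$. Thus $t=q$. The case $X=1$ shows that $s(P)=1$ on all of $\M$.
\end{proof}

\section{Proof of Theorem \ref{thm:multi}}\label{app:multi}

Rescale so that $s=1$. For sufficiency, use $S_i(x,y)=c_i(x^2-2xy)$ in case (i) and $S_i(x,y)=c_i\int_0^x(1_{\{y\le t\}}-\alpha)\,dt$ in case (ii).

For necessity, let a finite model now mean an $m$-tuple of finitely supported nonnegative measures on $\R$ with the same positive total mass. Its support is the union of their supports, and a single distribution stands for the tuple that repeats it $m$ times. The proof of Lemma \ref{lem:rep} gives \eqref{eq:rep} for such models, and the expected score in \eqref{eq:multi} is linear in the model. The proofs of Lemma \ref{lem:LC}, formula \eqref{eq:trans}, and Lemma \ref{lem:key} use only these two properties, so these results remain valid.

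For $u\in[0,1]^m$, let $B_u$ be the tuple of Bernoulli distributions with means $u_i$, and put $g(u):=\rho(B_u)$. Then $g(0)=0$, $g(\one)=1$, and $g$ has convex level sets. For distributions carried by $y_1<\dots<y_n$, formula \eqref{eq:rep} reads
\begin{equation}\label{eq:g}
\rho(F_1,\dots,F_m)=y_1+\sum_{j=2}^n(y_j-y_{j-1})\,g\big(1-F_1(y_{j-1}),\dots,1-F_m(y_{j-1})\big).
\end{equation}

\emph{Case 1: $g$ takes a value outside $\{0,1\}$.} By Lemma \ref{lem:key}, some pair of states is of mean type. The two states are interchangeable because $\rho$ depends only on distributions. Hence $g(p\one)=p$ for $p\in[0,1]$.

Fix any $u\in[0,1]^m$ and $p,\lambda\in(0,1)$. Choose $y_-<0$ and $y_+>1$ such that $H=(1-p)\delta_{y_-}+p\delta_{y_+}$ has mean $g(u)$. Then $\rho(H)=g(u)$, and by (L), $\lambda B_u+(1-\lambda)H$ also has risk $g(u)$. By \eqref{eq:g},
\[
g(u)=y_--y_-\big(\lambda+(1-\lambda)p\big)+g(\lambda u+(1-\lambda)p\one)+(y_+-1)(1-\lambda)p,
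\]
which simplifies to
\begin{equation}\label{eq:diag}
g(\lambda u+(1-\lambda)p\one)=\lambda g(u)+(1-\lambda)p.
\end{equation}
Given $u$ and $u'$, take $\lambda$ so small that there are $p,p'\in(0,1)$ with
\[
\lambda g(u)+(1-\lambda)p=\lambda g(u')+(1-\lambda)p'=\tfrac12.
\]
The set $\{g=1/2\}$ is convex, so for $\mu\in[0,1]$, \eqref{eq:diag} gives
\[
\lambda g(\mu u+(1-\mu)u')+(1-\lambda)(\mu p+(1-\mu)p')=\tfrac12.
\]
The last two displays show that $g$ is affine. Thus $g(u)=c\cdot u$ with $\sum_ic_i=1$, and \eqref{eq:g} gives (i) for finitely supported distributions.

\emph{Case 2: $g$ takes only the values $0$ and $1$.} Under $B_u$, the expected score of the report $0$ minus that of the report $1$ is affine in $u$. It is positive exactly when $g(u)=1$. Since $g(0)=0$ and $g(\one)=1$, we can normalize it to obtain
\[
g(u)=1_{\{c\cdot u>1-\alpha\}},\qquad\sum_ic_i=1,\quad\alpha\in(0,1].
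\]

Suppose that some $c_i<0$. Then $c\cdot e_i<1-\alpha<c\cdot\one$, so there is $u'\in(0,1)^m$ with $c\cdot u'=1-\alpha$. Let $u=u'-\epsilon e_i$ with $\epsilon>0$ small. Consider the tuple on $\{0,1,2\}$ that gives probabilities $u'$ to $\{1,2\}$ and $u$ to $\{2\}$. Its risk is $g(u')+g(u)=1$. Mixing it with the point mass at $1$ and using (L), we get
\[
g(\lambda u'+(1-\lambda)\one)+g(\lambda u)=1,\qquad\lambda\in(0,1).
\]
For $\lambda$ close to $1$ both terms equal $1$, a contradiction. So all $c_i\ge0$, and \eqref{eq:g} gives (ii) for finitely supported distributions.

Finally, let $(F_1,\dots,F_m)\in\mathcal D^m$ have risk $t$, and let $q$ be the value of the formula just found. By Richter's theorem, replace each $F_i$ by a finitely supported distribution with the same integrals of $S_i(t,y)$, $S_i(q,y)$, $y$, $1_{\{y<q\}}$, $1_{\{y\le q\}}$, and $1_{\{y\le t\}}$. The report $q$ is optimal for the new tuple. This is immediate in Case 1, and in Case 2 it follows from (C) after adding $\epsilon\delta_q$.

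Hence $t$ and $q$ are optimal for both tuples. It follows that $t\le q$ and that the new tuple has risk at most $t$. The latter gives $q\le t$, by the matched means in Case 1 and by the matched values $F_i(t)$ in Case 2. \qed

\end{document}
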